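\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\title{A Short Convergence Proof for Sequential Subspace Optimization with Inexact Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Sequential Subspace Optimization}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Gradient errors may build up along the iterations of an accelerated method. A theorem of Kuruzov and Stonyakin says that this does not happen for the Sequential Subspace Optimization Method (SESOP) on smooth $\gamma$-quasar-convex functions. We prove this theorem by one short induction, without auxiliary lemmas. The argument also lowers the error term to $R\delta_1/\gamma$, where $\delta_1$ is the noise level and $R$ is the initial distance to the minimizer. An example shows that the coefficient of this term is the best possible. The same induction applies when the subproblems are solved inexactly.
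\end{abstract}

\section*{Introduction}

Accelerated first-order methods are sensitive to errors in the gradient, and their convergence bounds often contain an error term that grows with the number of iterations \cite{DGN,Vasin}. Consider the minimization of a function $f:\mathbb{R}^n\to\mathbb{R}$ with an inexact gradient $g$, where
\begin{equation}\label{setting}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|g(x)-\nabla f(x)\|\le\delta_1
\end{equation}
for all $x,y\in\mathbb{R}^n$, with $L>0$ and $\delta_1\ge0$. Let $x^*$ be a minimizer, $f^*=f(x^*)$, and $R=\|x_0-x^*\|$, where $x_0$ is the starting point.

The SESOP method of Narkiss and Zibulevsky \cite{NZ}, which goes back to Nemirovski \cite{Nem}, minimizes $f$ over a low-dimensional affine subspace at every step. For exact gradients and $\gamma$-quasar-convex $f$, its residual after $T$ steps is at most $2LR^2/(\gamma^2T^2)$ \cite{GGK}. For inexact gradients, the main theorem of Kuruzov and Stonyakin \cite[Theorem 1]{KS} states that
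\begin{equation}\label{KSbound}
f(x_T)-f^*\le\frac{8LR^2}{\gamma^2T^2}+4\left(\frac R\gamma+17\right)\delta_1 .
\end{equation}

Theirs is the only earlier proof known to us. It perturbs the argument of \cite{GGK,NZ}, where the norm of a weighted sum of gradients is computed by the Pythagorean theorem. Noise destroys the orthogonality, so this norm requires a separate lemma, proved by a forward recursion, a backward recursion and two quadratic inequalities. The accumulated errors are then carried through a weighted summation and a scalar maximization. The later paper \cite{KS24} relies on the results of \cite{KS} and treats a conjugate gradient method with a lemma of the same kind.

We prove the stronger estimate
\[
f(x_T)-f^*\le\frac{8LR^2}{\gamma^2(T+1)^2}+\frac{R\delta_1}{\gamma}
\]
without such a lemma and without summing any errors. The idea is to measure the residual from the level $f^*+R\delta_1/\gamma$. Above this level, the shift pays for the noise in the quasar-convexity inequality. It also forces the true gradient to be longer than the noise, so the descent inequality needs no error term either. What remains is the usual calculation for an exact gradient.

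The tools are known. The potential that we use, a squared distance plus a weighted residual, is Nesterov's \cite{Nes} (see also \cite{BG}). Potentials and auxiliary sequences that the algorithm never computes have been used for conjugate gradient and subspace methods with exact gradients \cite{DT,KV,KDG}. The closest idea is the stopping rule of Vasin, Gasnikov, Dvurechensky and Spokoiny \cite{Vasin}: on convex problems, the trajectory of the Similar Triangles Method stays bounded until the residual reaches a threshold set by the noise. For SESOP, monotonicity takes the place of a stopping rule, much as in the analysis of conjugate gradients in \cite{GGK,KS24}. Descent under a relative gradient error goes back to Polyak \cite{Polyak}. Our contribution is to combine these ideas in one shifted potential for which no error terms remain.

Section~\ref{sect1} contains the whole proof of the main theorem. The other two sections are complements: Section~\ref{sect2} deals with inexactly solved subproblems, and Section~\ref{sect3} gives two examples.

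We finish with notation and definitions. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean. Smoothness is used only through the standard inequality
\begin{equation}\label{smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,
\end{equation}
which follows from \eqref{setting} by integrating along the segment $[x,y]$.

\begin{definition}[\cite{HMR,HSS}]
Let $\gamma\in(0,1]$. A differentiable function $f$ is called $\gamma$-quasar-convex with respect to its minimizer $x^*$ if
\begin{equation}\label{quasar}
\langle\nabla f(x),x-x^*\rangle\ge\gamma\,(f(x)-f^*)\qquad\text{for all }x\in\mathbb{R}^n.
\end{equation}
\end{definition}

\section{Convergence of Subspace Optimization with Inexact Gradient}\label{sect1}

We first recall the method of \cite{KS}. Its weights are given by $\omega_{-1}=0$ and $\omega_k=\frac12+\sqrt{\frac14+\omega_{k-1}^2}$. Thus $\omega_0=1$ and $\frac12\le\omega_k-\omega_{k-1}\le1$, and for all $k\ge0$
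\begin{equation}\label{weights}
\omega_k^2-\omega_k=\omega_{k-1}^2,\qquad \frac{k+2}{2}\le\omega_k\le k+1 .
\end{equation}
Write $g_k=g(x_k)$ and $s_k=\sum_{i=0}^{k-1}\omega_ig_i$, so that $s_0=0$.

\begin{algorithm}
\caption{SESOP with an inexact gradient \cite{KS}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $f$, $g$, a starting point $x_0$, a number of steps $T$.
\FOR{$k=0,\dots,T-1$}
\STATE $V_k\leftarrow\operatorname{span}\{g_k,\ x_k-x_0,\ s_{k+1}\}$
\STATE $x_{k+1}\leftarrow$ any minimizer of $f$ on $x_k+V_k$
\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\end{algorithm}

As in \cite{KS}, the minima are taken to be attained. We need two properties of the iterates. Since $g_k\in V_k$,
\begin{equation}\label{step}
f(x_{k+1})\le f(x_k-tg_k)\qquad\text{for all }t\in\mathbb{R}.
\end{equation}
In particular, $f(x_k)$ is non-increasing. Moreover,
\begin{equation}\label{orth}
\langle\nabla f(x_k),x_k-x_0\rangle=\langle\nabla f(x_k),s_k\rangle=0 .
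\end{equation}
This is trivial for $k=0$. For $k\ge1$, the optimality of $x_k$ gives $\nabla f(x_k)\perp V_{k-1}$, and $V_{k-1}$ contains both $s_k$ and $x_k-x_0=(x_k-x_{k-1})+(x_{k-1}-x_0)$.

\begin{theorem}\label{main}
Let $f$ be $\gamma$-quasar-convex with respect to $x^*$, and let \eqref{setting} hold. Then for every $T\ge1$ the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{bound}
f(x_T)-f^*\le\frac{8LR^2}{\gamma^2(T+1)^2}+\frac{R\delta_1}{\gamma}.
\end{equation}
In particular, \eqref{KSbound} holds.
\end{theorem}

\begin{proof}
Put
\[
\Delta_k=f(x_k)-f^*-\frac{R\delta_1}{\gamma},\qquad u_k=x_0-x^*-\frac{\gamma}{4L}\,s_k .
\]
If $\Delta_T\le0$, there is nothing to prove. Otherwise $\Delta_0\ge\dots\ge\Delta_T>0$, and we show by induction that
\begin{equation}\label{inv}
\|u_k\|^2+\frac{\gamma^2}{2L}\,\omega_{k-1}^2\Delta_k\le R^2,\qquad k=0,\dots,T.
\end{equation}
The case $k=T$ gives \eqref{bound}, because $\omega_{T-1}\ge(T+1)/2$.

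For $k=0$, \eqref{inv} is an equality. Suppose that it holds for some $k<T$, so that $\|u_k\|\le R$. By \eqref{orth} and \eqref{quasar},
\[
\langle\nabla f(x_k),u_k\rangle=\langle\nabla f(x_k),x_k-x^*\rangle\ge\gamma\Delta_k+R\delta_1 .
\]
Since $\|u_k\|\le R$ and $\Delta_k>0$, the Cauchy--Schwarz inequality gives both
\begin{equation}\label{two}
\langle g_k,u_k\rangle\ge\gamma\Delta_k\qquad\text{and}\qquad\|\nabla f(x_k)\|>\delta_1 .
\end{equation}
The latter implies $\|g_k-\nabla f(x_k)\|^2\le\|\nabla f(x_k)\|^2$, that is, $\langle\nabla f(x_k),g_k\rangle\ge\frac12\|g_k\|^2$. Hence \eqref{step} with $t=\frac1{2L}$ and \eqref{smooth} yield
\begin{equation}\label{descent}
\Delta_k-\Delta_{k+1}\ge\frac{\langle\nabla f(x_k),g_k\rangle}{2L}-\frac{\|g_k\|^2}{8L}\ge\frac{\|g_k\|^2}{8L}.
\end{equation}
Now $u_{k+1}=u_k-\frac{\gamma\omega_k}{4L}g_k$, so by \eqref{two}, \eqref{descent} and \eqref{weights},
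\begin{align*}
\|u_{k+1}\|^2-\|u_k\|^2
&=-\frac{\gamma\omega_k}{2L}\langle g_k,u_k\rangle+\frac{\gamma^2\omega_k^2}{16L^2}\|g_k\|^2\\
&\le\frac{\gamma^2}{2L}\bigl(-\omega_k\Delta_k+\omega_k^2(\Delta_k-\Delta_{k+1})\bigr)\\
&=\frac{\gamma^2}{2L}\bigl(\omega_{k-1}^2\Delta_k-\omega_k^2\Delta_{k+1}\bigr).
\end{align*}
Adding this to \eqref{inv} gives \eqref{inv} for $k+1$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{main} also repairs a slip in the original derivation of \eqref{KSbound}. In formula (21) of \cite{KS}, the factor $R^2/\gamma^2$ is omitted from the term $260T^4\delta_1^2$. Restoring it turns the error term of \eqref{KSbound} into $72R\delta_1/\gamma$, which is larger than the stated one when $R>\gamma$. Estimate \eqref{bound} gives \eqref{KSbound} as stated, for all $R$ and $\gamma$.
\end{remark}

\section{Convergence of Subspace Optimization with Inexactly Solved Subproblems}\label{sect2}

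Kuruzov and Stonyakin also allow errors in step 3 of Algorithm~\ref{alg}. In our notation, their conditions are that for all $k\ge1$
\begin{equation}\label{inexact}
\begin{gathered}
|\langle\nabla f(x_k),s_k\rangle|\le k^2\delta_2,\qquad |\langle\nabla f(x_k),x_k-x_0\rangle|\le\delta_3,\\
f(x_k)\le\min_{x\in x_{k-1}+V_{k-1}}f(x)+\delta_4,
\end{gathered}
\end{equation}
where $\delta_2,\delta_3,\delta_4\ge0$. The estimate given for this case in \cite[Theorem 2]{KS} is affected by the same omitted factor, and it does not hold as printed (see Example~\ref{ex2}). The induction above gives a corrected version for the best iterate. This is the last iterate whenever the inner solver does not increase $f$.

\begin{theorem}\label{second}
Let $f$ be $\gamma$-quasar-convex with respect to $x^*$, let \eqref{setting} hold, and let the iterates satisfy \eqref{inexact}. Then for every $T\ge1$
\[
\min_{0\le k\le T}f(x_k)-f^*\le\frac{8LR^2}{\gamma^2(T+1)^2}+\frac{R\delta_1+\delta_3}{\gamma}+\frac R\gamma\sqrt{8\delta_2+\frac{16L\delta_4}{T}} .
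\]
\end{theorem}

\begin{proof}
We may assume $R>0$. Denote the square root by $E$, put $w=\omega_{T-1}$, and define $\lambda$ by $1/\lambda=4L/\gamma+w^2E/R$. For $k<T$ we have $k^2\le4w^2$ and $\omega_k\le w\le2w^2/T$, so
\begin{equation}\label{budget}
\lambda\,(k^2\delta_2+4L\omega_k\delta_4)\le\lambda w^2E^2/2\le RE/2 .
\end{equation}
This time put
\[
\Delta_k=f(x_k)-f^*-\frac{R\delta_1+\delta_3+RE/2}{\gamma},\qquad u_k=x_0-x^*-\lambda s_k .
\]
We may assume that $m=\min_{0\le k\le T}\Delta_k$ is positive. Let $h_k=2\lambda\gamma m+8L\lambda^2(\Delta_k-m)$. Since $4L\lambda\le\gamma$, we have $0<2\lambda\gamma m\le h_k\le2\lambda\gamma\Delta_k$ for $k\le T$. We claim that
\[
\|u_k\|^2+\omega_{k-1}^2h_k\le R^2,\qquad k=0,\dots,T.
\]

This is clear for $k=0$. If it holds for some $k<T$, then $\|u_k\|\le R$. By \eqref{quasar}, \eqref{inexact} and \eqref{budget},
\begin{align*}
\langle\nabla f(x_k),u_k\rangle&\ge\gamma(f(x_k)-f^*)-\delta_3-\lambda k^2\delta_2\\
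&\ge\gamma\Delta_k+R\delta_1+4L\lambda\omega_k\delta_4 .
\end{align*}
As in \eqref{two}, we get $\langle g_k,u_k\rangle\ge\gamma\Delta_k+4L\lambda\omega_k\delta_4$ and $\|\nabla f(x_k)\|>\delta_1$. Inequality \eqref{step} now holds up to $\delta_4$, so \eqref{descent} becomes $\|g_k\|^2\le8L(\Delta_k-\Delta_{k+1}+\delta_4)$. When we expand $\|u_k-\lambda\omega_kg_k\|^2$, the terms with $\delta_4$ cancel:
\begin{align*}
\|u_{k+1}\|^2-\|u_k\|^2&\le-2\lambda\gamma\omega_k\Delta_k+8L\lambda^2\omega_k^2(\Delta_k-\Delta_{k+1})\\
&\le-\omega_kh_k+\omega_k^2(h_k-h_{k+1})=\omega_{k-1}^2h_k-\omega_k^2h_{k+1}.
\end{align*}
This proves the claim. For $k=T$ it gives
\[
m\le\frac{R^2}{2\lambda\gamma w^2}=\frac{2LR^2}{\gamma^2w^2}+\frac{RE}{2\gamma},
\]
and it remains to use $w\ge(T+1)/2$. \qed
\end{proof}

\section{Examples}\label{sect3}

The first example shows that the error term in Theorem~\ref{main} is sharp for every $\gamma\in(0,1]$.

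\begin{example}\label{ex1}
Let $f(x)=(x^2+\rho^2)^{\gamma/2}$ on $\mathbb{R}$, where $\rho>0$. Its second derivative is bounded, and it is $\gamma$-quasar-convex with respect to $x^*=0$:
\[
xf'(x)=\gamma\bigl(f(x)-\rho^2(x^2+\rho^2)^{\gamma/2-1}\bigr)\ge\gamma\,(f(x)-\rho^\gamma).
\]
Take $x_0=1$ and $\delta_1=\gamma$, so that $R\delta_1/\gamma=1$. Since $0<f'(1)\le\gamma$, we may set $g(1)=0$ and $g=f'$ elsewhere. Then every $V_k$ is $\{0\}$, the method never moves, and $f(x_T)-f^*\ge1-\rho^\gamma$ for all $T$. Let $T\to\infty$ and then $\rho\to0$. We see that $R\delta_1/\gamma$ in \eqref{bound} cannot be replaced by $cR\delta_1/\gamma$ with $c<1$, even if the constant $8$ is increased.
\end{example}

The second example explains why Theorem~\ref{second} differs from \cite[Theorem 2]{KS}. Under the same assumptions, the latter asserts that for $T\ge8$
\begin{equation}\label{printed}
f(x_T)-f^*\le\frac{8LR^2}{\gamma^2T^2}+\left(\frac R\gamma+10\right)\delta_1+4\sqrt{\delta_2}+\delta_3+5\sqrt{\frac{L\delta_4}{T}} .
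\end{equation}

\begin{example}\label{ex2}
Let $f(x)=x^2/2$, $g=f'$ and $x_k=100$ for all $k$. Then $L=\gamma=1$, $R=100$ and $\delta_1=0$. By \eqref{weights}, $s_k=100\,\omega_{k-1}^2\le100k^2$, so \eqref{inexact} holds with $\delta_2=10^4$, $\delta_3=0$ and $\delta_4=5000$. For $T=8$ the left side of \eqref{printed} is $5000$, while the right side is $1250+400+125=1775$.
\end{example}

\section*{Conclusion}

We have obtained the following results.
\begin{itemize}
\item The theorem of Kuruzov and Stonyakin on the non-accumulation of gradient errors in SESOP follows from the single induction \eqref{inv}.
\item Its error term $4(R/\gamma+17)\delta_1$ can be replaced by $R\delta_1/\gamma$, and the coefficient of the new term is sharp for this method. We make no such claim for the constant $8$ in the first term.
\item The same induction gives a corrected estimate for inexactly solved subproblems.
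\end{itemize}

\begin{thebibliography}{99}

\bibitem{BG} N. Bansal, A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

\bibitem{DGN} O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming 146, 37--75, 2014.

\bibitem{DT} Y. Drori, A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. Mathematical Programming 184, 183--220, 2020.

\bibitem{GGK} S. Guminov, A. Gasnikov, I. Kuruzov. Accelerated methods for $\alpha$-weakly-quasi-convex problems. arXiv:1710.00797, 2017.

\bibitem{HMR} M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. Journal of Machine Learning Research 19(29), 1--44, 2018.

\bibitem{HSS} O. Hinder, A. Sidford, N. S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. Proceedings of Machine Learning Research 125, 2020. arXiv:1906.11985.

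\bibitem{KV} S. Karimi, S. Vavasis. A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent. arXiv:1712.09498, 2017.

\bibitem{KDG} I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

\bibitem{KS} I. A. Kuruzov, F. S. Stonyakin. Sequential subspace optimization for quasar-convex optimization problems with inexact gradient. arXiv:2108.06297, 2021.

\bibitem{KS24} I. Kuruzov, F. Stonyakin. On some versions of subspace optimization methods with inexact gradient information. arXiv:2407.01051, 2024 (version of August 2026).

\bibitem{NZ} G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, Department of Electrical Engineering, 2005.

\bibitem{Nem} A. Nemirovski. Orth-method for smooth convex optimization (in Russian). Izvestia AN SSSR, Tekhnicheskaya Kibernetika, no.~2, 1982.

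\bibitem{Nes} Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Mathematics Doklady 27(2), 372--376, 1983.

\bibitem{Polyak} B. T. Polyak. Introduction to Optimization. Optimization Software, 1987.

\bibitem{Vasin} A. Vasin, A. Gasnikov, P. Dvurechensky, V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. arXiv:2102.02921, 2021 (version of January 2023).

\end{thebibliography}

\end{document}
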